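\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=25mm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\lv}{\underline v}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Behavioral Mistakes Rule Out a Uniform Invasion Barrier\\ in an N-Person Repeated Public Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mistakes can make conditional cooperation evolutionarily stable. This study asks how large an invasion can be resisted when any strategy may invade. We consider an $n$-person public goods game that lasts $H$ rounds on average, in which players see the total contribution and err in both directions. For fixed $n$ and fixed error rates, we show that \emph{every} strategy, whatever its memory or randomization, is driven to extinction by some mutant that starts from a frequency of order $(\log^3H/H)^{1/(2n-2)}$. Thus no invasion barrier is uniform in the length of the game. The exponent is attained when individual contributions are observed and every proper subgroup loses by cooperating alone. In the two-person game with observed actions, the best barrier is therefore $H^{-1/2}$ up to a logarithmic factor. For pure strategies that respond only to totals, we determine the best barrier up to a constant factor. It is $(1+\eps H)^{-1/(n-1)}$ when the larger error rate $\eps$ is small. We also show that, at fixed error rates, the best barrier in this class rises with the payoff in explicit steps.

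\medskip\noindent\textbf{Keywords}: Invasion barrier; Repeated public goods game; Behavioral mistakes; Secret handshake; Equilibrium selection

\noindent\textbf{JEL Classification}: C72, C73, H41
\end{abstract}

\section{Introduction}

Reciprocity supports cooperation in a repeated social dilemma, but without errors this cooperation is evolutionarily fragile. Strategies that differ only after unreached histories earn the same payoff, and drift among them opens the way to other invaders \citep{BL,BR}. \citet{Boyd} showed that mistakes break these ties in the prisoner's dilemma. \citet{CH} studied the $n$-person public goods game and the strategies $T_k$, which continue to cooperate as long as at least $k$ others do. They found that mistakes can make each $T_k$ with $1\le k\le n-1$ stable against the rest of this family, and that the error rate selects among them.

These results concern sufficiently rare mutants. Their force depends on the size of the invasion that can be resisted, which is called the invasion barrier. \citet{BS} compared strategies by this size in error-free games. \citet{FM} showed that stability in the presence of infinitesimal mistakes selects cooperation in the two-person game. The closest work to ours is \citet{DP}. They proved that win-stay-lose-shift has a basin of attraction that does not shrink as the players become patient, and that symmetric strategies with this property are efficient. Their existence result takes the probability of a mistake to be small given the discount factor. But a longer relationship does not make people more accurate. Can any strategy keep its barrier when the error rate is fixed and the expected number of rounds $H$ grows?

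We show that none can, provided that errors occur in both directions and the total contribution is observed. Every strategy is displaced by a mutant whose initial frequency is $H^{-1/(2n-2)}$ times a power of $\log H$ (Proposition \ref{general}). The resident faces a dilemma. If it spends little on punishment, a mutant can shirk under the cover of mistakes. If it spends more, mutants can use the same cover to recognize each other and then dispense with punishment. The exponent is best possible when contributions are individually observed and every proper subgroup loses by cooperating alone, as is always so for $n=2$ (Proposition \ref{sharp}).

We obtain exact orders of magnitude for pure strategies under the information assumed by Choi and Huhh, where players see only totals. For a small error rate $\eps$, the best barrier is of order $(1+\eps H)^{-1/(n-1)}$. It stays away from zero exactly when the expected number of mistakes in a cooperative relationship stays bounded. At fixed error rates, the best barrier compatible with a generic equilibrium payoff is of order $H^{-1/(j-1)}$, where $j$ is the size of the smallest subgroup that could earn more on its own (Proposition \ref{selection}).

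Several ideas in the proofs come from earlier work. The secret handshake is due to \citet{Robson}, and its use at the worst history to \citet{FM}. Our constructions use promised payoffs \citep{APS} and transfers along tangent hyperplanes \citep{FLM}. That incentives under noise cost about $\sqrt H$ rounds of surplus is known from \citet{HT} and \citet{SW}, and Lemma \ref{shirk} is an evolutionary form of this fact. Our hidden signals follow the square root law of covert communication \citep{BGT}.

Section \ref{model} sets up the model. Section \ref{count} treats strategies that respond only to totals. Section \ref{sec general} removes all restrictions on strategies.

\section{An $n$-Person Public Goods Game with Errors}\label{model}

Groups of $n\ge2$ players are drawn at random from an infinite population and seated at random. In each round, player $i$ intends to cooperate ($a_i=1$) or to defect ($a_i=0$). The contribution $x_i\in\{0,1\}$ equals one with probability $1-\eps$ if $a_i=1$, and with probability $\eps'$ if $a_i=0$. Errors are independent, and
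\[
0<\eps'\le\eps<\tfrac12,\qquad \theta=1-\eps-\eps'.
\]
\citet{CH} set $\eps'=0$. We take it positive, though it may be arbitrarily small, so that every history is reached and drift at unreached histories is excluded.

Let $K=\sum_ix_i$. Player $i$ receives $bK/n-cx_i$, where $b/n<c<b$. The expectation of this payoff is $\eps'(b-c)+\theta u_i(a)$, where
\[
u_i(a)=\frac bn\sum_k a_k-ca_i,
\]
so we measure payoffs by $u_i$. Put
\[
g=c-\frac bn,\qquad w_j=\frac{jb}{n}-c.
\]
Here $g$ is the gain from defecting, and $w_j$ is what each of $j$ players earns when they alone cooperate. The game continues with probability $\delta$. We write $H=1/(1-\delta)$, and the total payoff is $\E\sum_{t\ge0}\delta^tu_i(a_t)$.

Players remember their own intentions and observe $K$ after each round. They may also receive private signals from finite sets, whose joint distribution depends only on the contributions in that round. A strategy gives a probability of cooperating for every seat and every private history.

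Consider a resident strategy $\sigma$ and a mutant strategy $\tau$. Let $M_j$ and $R_j$ be the total payoffs of a mutant and of a resident in a group with $j$ mutants. If mutants have frequency $p$, their payoff advantage is
\[
A(p)=\sum_{j=0}^{n-1}m(j,p)(M_{j+1}-R_j),\qquad m(j,p)=\binom{n-1}{j}p^j(1-p)^{n-1-j}.
\]
The replicator dynamics is $\dot p=p(1-p)A(p)$. The \emph{invasion barrier} of $\sigma$ is
\[
\beta(\sigma)=\sup\{\bar p\in[0,1]: A(p)\le0\text{ for every $\tau$ and every }0<p<\bar p\}.
\]
We say that a pure strategy \emph{repels invasions up to $\bar p$} if $A(p)<0$ for all $0<p\le\bar p$ and all mutants that depart from it with positive probability. Such a strategy is evolutionarily stable against every behaviorally distinct strategy, and its barrier is at least $\bar p$.

Collecting terms by the number of mutants in a group gives
\begin{equation}\label{adv}
A(p)=\sum_{i=1}^n m(i-1,p)\big[(M_i-R_0)-r_i(R_i-R_0)\big],\qquad r_i=\frac{(n-i)p}{i(1-p)}.
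\end{equation}
The term with $r_n=0$ is omitted. For $p\le1/(2n)$ we have $r_i\le np\le1/2$ and
\begin{equation}\label{weights}
p^{i-1}/2\le m(i-1,p)\le(np)^{i-1}.
\end{equation}
Throughout, $n,b,c$ are fixed, and $C$ denotes a positive constant that does not depend on $H$ or on the strategies. It may change from line to line.

\section{Invasion Barriers When Only Totals Are Observed}\label{count}

A \emph{count strategy} is a pure strategy that depends only on past totals. These are the pure strategies of anonymous players who, as in \citet{CH}, do not notice their own mistakes. For a count strategy $\sigma$, let $V(h)$ be the common continuation payoff after a sequence of totals $h$ when everyone follows $\sigma$. Put
\[
\lv=\inf_hV(h)/H\in[0,b-c].
\]

\subsection{Invasion at the worst history}

\begin{prop}\label{upper}
Let $\sigma$ be a count strategy.

(a) If $\lv<w_n$, then $\beta(\sigma)\le C[(w_n-\lv)H]^{-1/(n-1)}$.

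(b) If $2\le j\le n$ and $w_j-\lv\ge\eta>0$, then $\beta(\sigma)\le CH^{-1/(j-1)}$.

\noindent The constant depends only on $n,b,c$, a lower bound for $\theta$ and, in (b), $\eta$.
\end{prop}

\begin{proof}
Take $j=n$ in (a), and put $G=(w_j-\lv)H$. Choose $h$ with $s=V(h)-\lv H\le1$. The mutant follows $\sigma$ unless $h$ occurs, after which it cooperates in every round. Call such a round a test if $\sigma$ prescribes defection. At each test the mutant adds $K-n\eps'-\theta(j-\frac12)$ to a score that starts at zero. Once the score is negative, it returns to $\sigma$ for good.

With $i$ mutants, the score follows a random walk with steps bounded by $n$ and mean step $\theta(i-j+\frac12)$. If $i<j$, Wald's identity bounds the expected number of tests by $2n/\theta$. If $i\ge j$, the walk stays positive forever with probability at least $\theta/(2n)$. To see this, note that its maximum over $k$ steps has expectation at least $k\theta/2$ and rises by at most $n$ at each strict record. Reversing the steps shows that step $k$ is a strict record with the same probability as the first $k$ partial sums are all positive. Letting $k\to\infty$ gives the bound.

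Count time from $h$, let $N\le\infty$ be the time of return to $\sigma$, and let $D_i$ be the expected discounted number of tests. A mutant's continuation payoff exceeds $\lv H$ by
\[
F_i=\E\Big[\sum_{t<N}\delta^t(u_t-\lv)+\delta^N\big(V(h_N)-\lv H\big)\Big],
\]
where $u_t=w_i$ at a test and $u_t=b-c$ otherwise. The last term is nonnegative. Hence $F_i\ge-2nb/\theta$ and $D_i\le2n/\theta$ for $i<j$, while
\[
F_i\ge(w_j-\lv)D_i\quad\text{and}\quad F_i\ge\frac{\theta G}{2n}\qquad\text{for }i\ge j.
\]

A resident earns $c$ more than a mutant at each test. The $i$th bracket in (\ref{adv}) is therefore $\pi[(1-r_i)(F_i-s)-r_icD_i]$, where $\pi>0$ is the discounted probability of $h$. Let $p_1=1/(2n)$ if $j=n$, and $p_1=\min\{1/(2n),\eta/(4nc)\}$ otherwise. For $p\le p_1$ the bracket is at least $-C\pi$ when $i<j$, and at least $\pi(F_i/4-1)$ when $i\ge j$. Thus
\[
A(p)/\pi\ge\frac{\theta}{16n}\,p^{j-1}G-C.
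\]
The right side is positive at some $p_2=O(G^{-1/(j-1)})$. If $p_2\le p_1$, then $\beta(\sigma)\le p_2$. Otherwise $\beta(\sigma)\le1<p_2/p_1$.
\end{proof}

The proof uses $\eps'>0$ only to ensure that $h$ is reached. It therefore also applies when $\eps'=0$ to the strategies $T_k$ with $1\le k\le n-1$, which reach permanent defection with positive probability. Their barriers are $O(H^{-1/(j_0-1)})$, where $j_0$ is the least $j$ with $w_j>0$.

\subsection{Strategies that attain the bound}

Errors limit the payoff of a stable count strategy. Put
\[
v^*=b-c-g\eps/\theta.
\]
The following bound is of a familiar kind \citep{RMM,AMP}.

\begin{lemma}\label{nash}
If $\sigma$ is a count strategy with $\beta(\sigma)>0$, then $V(h)\le\max\{v^*,0\}H$ for all $h$.
\end{lemma}

\begin{proof}
Since $A(0)\le0$ for all mutants and every history is reached, no one-round deviation is profitable. Let $\bar V=\sup_hV(h)$. Suppose that $\sigma$ cooperates at $h$, and let $V_x$ be a player's expected continuation payoff given that he contributes $x$. Then $\delta\theta(V_1-V_0)\ge g$, and
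\[
V(h)=b-c+\delta V_1-\delta\eps(V_1-V_0)\le v^*+\delta\bar V.
\]
If $\sigma$ defects at $h$, then $V(h)\le\delta\bar V$. Taking the supremum proves the claim.
\end{proof}

\begin{prop}\label{lower}
(a) Fix the error rates, an integer $2\le j\le n$, and $v$ with $\max\{0,w_{j-1}\}<v<v^*$. For large $H$, some count strategy earns $vH$ and repels invasions up to $H^{-1/(j-1)}/C$.

(b) There are positive constants $\eps_0,H_0,C$, depending only on $n,b,c$, with the following property. If $\eps\le\eps_0$ and $H\ge H_0$, some count strategy earns at least $(b-c)H-C(1+\eps H)$ and repels invasions up to $(1+\eps H)^{-1/(n-1)}/C$.

\noindent In both parts the mutants may randomize and use private signals.
\end{prop}

\begin{proof}
See Appendix A.
\end{proof}

The strategies keep a common account. Low totals put the group in debt, and the debt is worked off by rounds of defection. Contributions made during these rounds add to the debt, so a subgroup cannot escape punishment by cooperating within itself. The debt is capped, so no history offers mutants much more to gain than the initial one.

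\subsection{Error and selection by the size of the barrier}

Let $\beta^*$ be the supremum of $\beta(\sigma)$ over count strategies. For $0<v<b-c$, let $j(v)$ be the least $j$ with $w_j>v$. Call $v$ generic if it equals none of $w_1,\dots,w_n$.

\begin{prop}\label{selection}
In (a) and (b), fix error rates with $v^*>0$ and let $H\to\infty$.

(a) For generic $v\in(0,v^*)$, the supremum of $\beta(\sigma)$ over count strategies that earn $vH$ is $\Theta(H^{-1/(j(v)-1)})$. If $v^*$ is generic, then $\beta^*=\Theta(H^{-1/(j(v^*)-1)})$.

(b) Count strategies whose barriers are within a constant factor of $\beta^*$ satisfy $\liminf\lv\ge v^*-b/n$.

(c) Uniformly over sufficiently small $\eps$, all $0<\eps'\le\eps$ and all $H\ge H_0$,
\[
\beta^*=\Theta\big((1+\eps H)^{-1/(n-1)}\big).
\]
\end{prop}

\begin{proof}
(a) The lower bounds follow from Proposition \ref{lower}(a), applied to $v$ and to a payoff just below $v^*$. The upper bounds follow from Proposition \ref{upper}(b), since $\lv\le v$ in the first case and Lemma \ref{nash} applies in the second.

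(b) Let $j$ be the least integer with $w_j\ge v^*$. Then $w_{j-1}\ge v^*-b/n$, and $\beta^*\ge H^{-1/(j-1)}/C$ by Proposition \ref{lower}(a). If $w_{j-1}\le0$, the claim follows from $\lv\ge0$. Otherwise $j\ge3$. If $\lv\le w_{j-1}-\eta$ along a subsequence, the barriers along it are $O(H^{-1/(j-2)})=o(\beta^*)$, a contradiction.

(c) For small $\eps$ we have $v^*>0$ and $\theta\ge1/2$. If $\beta(\sigma)>0$, Lemma \ref{nash} gives $w_n-\lv\ge g\eps$. Hence $\beta^*\le\min\{1,C(\eps H)^{-1/(n-1)}\}$ by Proposition \ref{upper}(a). Proposition \ref{lower}(b) gives the lower bound.
\end{proof}

Each rise of $b/n$ in the payoff per round forces the mutants to assemble one more member, and the error rates determine the highest step available. For example, let $n=10$, $b=3c$ and $\eps\le0.1$. A count strategy that can fall into permanent defection has a barrier of order at most $H^{-1/3}$, while the best barrier is of order $H^{-1/9}$.

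\section{The General Case Where Strategies Are Unrestricted}\label{sec general}

The proof of Proposition \ref{upper} needs a history that all players recognize as the worst for each of them. With asymmetric punishments or private information, no such history need exist. Lemma \ref{nash} also fails, since a nearly efficient equilibrium can transfer payoffs from a suspected defector to the others. Nevertheless, no strategy keeps its barrier.

Linearity of the payoffs plays no role here. Consider any symmetric stage game with two actions, with errors and information as in Section \ref{model}. Let $u(a|j)$ be the expected payoff from intending $a$ when $j$ others intend to cooperate. We need two conditions.
\begin{itemize}
\item[(E)] Unanimous cooperation is the only profile of intentions that maximizes the sum of expected payoffs.
\item[(T)] There is a temptation to defect: $g=u(0|n-1)-u(1|n-1)>0$.
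\end{itemize}
The public goods game satisfies both at all our error rates. So does every prisoner's dilemma in which mutual cooperation is uniquely efficient, at all sufficiently small error rates.

\begin{prop}\label{general}
Fix the error rates and a stage game satisfying (E) and (T). There are constants $C$ and $H_1$ such that, for every $H\ge H_1$, every structure of private signals and every strategy $\sigma$, there is a mutant with
\[
A(p)\ge p^{n-1}H^{1/3}\qquad\text{for all }p\in[p_0,1],\qquad p_0=C\Big(\frac{\log^3H}{H}\Big)^{1/(2n-2)}.
\]
In particular $\beta(\sigma)\le p_0$, and this mutant goes to fixation under the replicator dynamics from any frequency of at least $p_0$.
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

The resident may be tailored to $H$ and to the error rates. Thus the uniformly large basins found by \citet{DP} for vanishing errors do not exist at a fixed small error rate, for any choice of strategy. The next result shows that the exponent in Proposition \ref{general} cannot be improved for any $n$.

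\begin{prop}\label{sharp}
Fix the error rates in the public goods game. Suppose that all individual contributions are observed and that $w_{n-1}<0$. For large $H$, some pure strategy earns $(b-c)H-O(\sqrt H)$ after every history and repels invasions up to $H^{-1/(2n-2)}/C$.
\end{prop}

\begin{proof}
See Appendix C.
\end{proof}

For $n=2$ the condition $w_{n-1}<0$ always holds. In this additive prisoner's dilemma with observed actions we obtain
\[
\frac1{C\sqrt H}\le\sup_\sigma\beta(\sigma)\le\frac{C\log^{3/2}H}{\sqrt H}.
\]
Win-stay-lose-shift, applied to realized actions, is the count strategy that cooperates unless the last total was one. By Lemma \ref{nash} and Proposition \ref{upper}, its barrier is only $O(1/H)$.

\section{Conclusion}

Mistakes remove the ties that let neutral mutants drift into a population. They also make enforcement costly and give mutants a way to communicate unnoticed. At fixed two-sided error rates, these effects drive the barrier of every strategy to zero as the game lengthens. The rate of decline still separates strategies. Among count strategies it favors those that are close to the best equilibrium payoff after every history.

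Some questions remain. Proposition \ref{general} does not cover $\eps'=0$, and a logarithmic factor separates it from Proposition \ref{sharp}. Outside the assumptions of Proposition \ref{sharp}, and for small fixed error rates, we have placed the best barrier over unrestricted strategies only between the orders $H^{-1/(n-1)}$ and $H^{-1/(2n-2)+o(1)}$. Finally, our constants depend on $n$, and we have not studied groups that grow with $H$.

\appendix

\section{The Proof of Proposition \ref{lower}}

We give three lemmas and then the proof. The first lemma is used again in Appendix C.

Let $\sigma$ be a pure strategy whose prescriptions are determined by commonly observed events. In a group with $i$ mutants, let $d_t$ be the number of intentions in round $t$ that depart from these prescriptions. Let $t_*$ be the first round with $d_t>0$, and put
\[
N_i=\E\sum_t\delta^td_t,\qquad \mu_i=\E\,\delta^{t_*}.
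\]

\begin{lemma}\label{criterion}
Let $2\le j\le n$, $G\ge1$ and $\kappa,C>0$. Suppose that every mutant satisfies $|R_i-R_0|\le CN_i$ for $1\le i<n$, and
\[
M_i-R_0\le\begin{cases}
-\kappa N_1&\text{if }i=1,\\
-\kappa N_i+C\mu_i&\text{if }1<i<j,\\
-\kappa N_i+CG\mu_i&\text{if }j\le i<n,\\
CG\mu_n&\text{if }i=n.
\end{cases}
\]
Then $\sigma$ repels invasions up to $G^{-1/(j-1)}/C'$, where $C'$ depends only on $n,\kappa,C$.
\end{lemma}

\begin{proof}
Generate a play in which everyone follows $\sigma$. For each seat $k$, let $t_k$ be the first round in which a mutant in that seat would depart. A group with mutants in the seats $J$ can be coupled to this play until round $\min_{k\in J}t_k$. Since $\delta^{\min_J t_k}\le\sum_J\delta^{t_k}$, averaging over seats gives $\mu_i\le i\mu_1\le iN_1$. In particular, $N_1>0$ for every mutant that departs with positive probability.

For $p\le\min\{1,\kappa/C\}/(2n)$ we have $r_i|R_i-R_0|\le\kappa N_i/2$. Then (\ref{adv}) and (\ref{weights}) give
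\[
A(p)\le N_1\big[-\kappa/4+O(p)+O(Gp^{j-1})\big],
\]
which is negative in the stated range.
\end{proof}

We construct the strategies for (a) and (b) together, taking $j=n$ and $\eps\le1/4$ in (b). Let $\omega=\max\{0,w_{j-1}\}$. Put $v_0=v$ in (a), and $v_0=(\omega+b-c)/2$ in (b). Fix $s\in(\omega/v_0,1)$, and let $\lambda=(b+1)/(1-s)$. Define
\[
\text{(a)}\quad\phi(K)=\frac{g+\kappa}{\theta\eps^{n-1}}\big(\eps^n-1_{\{K=0\}}\big),\qquad
\text{(b)}\quad\phi(K)=\frac{g+\kappa}{\theta}\big(K-n(1-\eps)\big).
\]
In (a), choose $\kappa\in(0,g]$ with $\kappa\eps/\theta<v^*-v$. In (b), take $\kappa=g$. If exactly $d$ players intend to defect, then
\begin{equation}\label{phi}
\E\phi(K)\le-(g+\kappa)d,\qquad\text{with equality for }d=0.
\end{equation}
In (a) this follows from $\Pr(K=0)=\eps^{n-d}(\eps+\theta)^d\ge\eps^n+d\theta\eps^{n-1}$. In (b) it follows from $\E K=n(1-\eps)-d\theta$.

Let $B=b+\max|\phi|+\lambda n/\theta$. In (b), define $v=b-c-2gn\eps/\theta-2B/H$. For large $H$, and small $\eps$ in (b), both cases satisfy
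\begin{equation}\label{slack}
v\ge v_0,\qquad b-c-v-\max\phi\ge2B/H.
\end{equation}
Fix $\gamma>0$ with $\gamma(B+1)\le1$ and $2\gamma(B+1)^2\le v_0/2$. Put
\begin{gather*}
G=1+(b-c-v)H,\qquad \eta=\frac1G\min\Big\{s,\frac{\kappa}{2B},\frac1{B+1}\Big\},\\
L=2B+2+\gamma^{-1}\log(s/\eta),\qquad Z=L+B+1.
\end{gather*}
Then $Z=O(\log2G)$, so $Z/H\to0$. In (b), $B$ is bounded independently of the error rates, and so $\gamma$ and all later constants can be chosen independently of them.

The strategy keeps an account $z$, initially zero. It updates the account by
\begin{equation}\label{account}
\delta z'=z+v-\bar u+\xi,
\end{equation}
according to the following table.
\begin{center}
\begin{tabular}{llcc}
\hline
Account & Intention & $\bar u$ & $\xi$\\
\hline
$z\ge0$ & cooperate & $b-c$ & $\phi(K)$\\
$-L\le z<0$ & defect & $0$ & $-\lambda(K-n\eps')/\theta$\\
$z<-L$ & defect & $0$ & $0$\\
\hline
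\end{tabular}
\end{center}

\begin{lemma}\label{bounded}
For large $H$, the account stays in $[-Z,2B]$ and $|z'-z|\le B+1$. Whatever the players do, the continuation payoff of player $k$ from account $z$ is
\begin{equation}\label{identity}
vH+z+\E\sum_t\delta^t\big(u_k(a_t)-\bar u_t+\xi_t\big).
\end{equation}
\end{lemma}

\begin{proof}
Assume $\delta\ge1/2$ and $Z/H\le\min\{1,v_0\}$, and let $z\in[-Z,2B]$. Note that $|v-\bar u+\xi|\le B$. If $z<0$, then $\delta z'\le B\le2B\delta$. If $z\ge0$, then (\ref{slack}) gives $\delta z'\le2B-2B/H=2B\delta$. If $z\ge-L$, then $\delta z'\ge-Z+1\ge-\delta Z$. If $z<-L$, then $\delta z'\ge-Z+v\ge-\delta Z$. The bound on the steps follows from
\begin{equation}\label{step}
z'-z=v-\bar u+\xi+z'/H.
\end{equation}
Multiplying (\ref{account}) by $\delta^t$ and summing gives $\sum_t\delta^t(\bar u_t-\xi_t)=vH+z$, which proves (\ref{identity}).
\end{proof}

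In a group with $i$ mutants, let $\E_t$ denote expectation given the past and the intentions in round $t$. Let $f_t$ be the average over the mutants $k$ of $\E_t[u_k(a_t)-\bar u_t+\xi_t]$. In the three rows of the table we have, respectively,
\begin{equation}\label{rows}
f_t\le-\kappa d_t,\qquad f_t=(w_i/i-\lambda)d_t,\qquad f_t=(w_i/i)d_t.
\end{equation}
The first follows from (\ref{phi}) and $-w_i/i\le g$. Also $f_t=0$ whenever $d_t=0$. Mutants can thus gain only in the last row. The next lemma bounds these gains for small subgroups.

\begin{lemma}\label{potential}
There is a constant $\kappa_1>0$ such that $M_i-R_0\le-\kappa_1N_i+C\mu_i$ for all $i<j$ and large $H$.
\end{lemma}

\begin{proof}
Define
\[
q(z)=\min\big\{s,\max\{\eta,\,se^{-\gamma(z+L-B-1)}\}\big\},\qquad \psi(z)=\int_z^{2B}q(y)\,dy.
\]
Then $q=s$ for $z\le-L+B+1$, and $q=\eta$ for $z\ge-B-1$. On $[-Z,2B]$ we have $0\le\psi\le5B+3+1/\gamma$. We claim that
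\begin{equation}\label{drift}
f_t+\E_t\psi(z_{t+1})-\psi(z_t)\le-\kappa_1d_t+1/H.
\end{equation}

In the first row, $\psi$ has slope $-\eta$ between $z_t$ and $z_{t+1}$. Since $|\E_t\xi_t|\le Bd_t$, equation (\ref{step}) bounds the left side of (\ref{drift}) by
\[
-\kappa d_t+\eta\big[b-c-v+Bd_t+(B+1)/H\big]\le-\kappa d_t/2+1/H.
\]

In the second row we use that $\log q$ is $\gamma$-Lipschitz. This gives $|q(y)-q(z)|\le2\gamma(B+1)q(z)$ for $|y-z|\le B+1$, and hence
\[
\psi(z')-\psi(z)\le-q(z)\big[z'-z-2\gamma(B+1)^2\big].
\]
By (\ref{step}), $\E_t(z_{t+1}-z_t)\ge v_0-\lambda d_t-Z/H$. Once $Z/H\le v_0/2$, the expected rise in $\psi$ is at most $s\lambda d_t$. The left side of (\ref{drift}) is then at most $(b-\lambda+s\lambda)d_t=-d_t$.

In the third row, $f_t\le\omega$ because $d_t\le i<j$, and $\psi$ has slope $-s$. The left side is at most $\omega-s(v_0-Z/H)$. For large $H$ this is at most $-(sv_0-\omega)d_t/(2n)$. This proves (\ref{drift}).

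Since $\psi\ge0$, we may replace $\E_t\psi(z_{t+1})$ by $\delta\E_t\psi(z_{t+1})$ in (\ref{drift}). Multiply by $\delta^t$, sum over $t\ge t_*$ and take expectations. By (\ref{identity}),
\[
M_i-R_0=\E\sum_{t\ge t_*}\delta^tf_t\le-\kappa_1N_i+(1+\sup\psi)\mu_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
By (\ref{identity}), $R_0=vH$ and $|R_i-R_0|\le(b+B)N_i$. We check the other conditions of Lemma \ref{criterion}, with $\min\{\kappa,\kappa_1\}$ in place of $\kappa$.

For $i=1$, (\ref{rows}) gives $M_1-R_0\le-\kappa N_1$, since $w_1=-g$. Lemma \ref{potential} covers $1<i<j$. The range $j\le i<n$ occurs only in (a), where $G=\Theta(H)$. There the condition follows from $N_i\le nH\mu_i$ and $M_i-R_0\le CH\mu_i$. Finally, a group of $n$ mutants earns on average at most $b-c$ per round. Its gain from round $t_*$ onward is at most $(b-c-v)H+Z=O(G)$, so $M_n-R_0\le CG\mu_n$.

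Lemma \ref{criterion} now proves (a). It also proves (b), where $G=O(1+\eps H)$.
\end{proof}

\section{The Proof of Proposition \ref{general}}

We again give three lemmas and then the proof. Throughout, $H$ is large, and constants depend only on the stage game and the error rates.

Our mutants run $\sigma$ internally. In each round they draw a \emph{nominal} intention $\hat a_i$ from $\sigma$, using their observations and their earlier nominal intentions. They may then replace it by a different actual intention. For residents the two coincide. The \emph{record} consists of all nominal intentions, contributions and signals. Let $\E_0$ denote expectation when no intention is replaced.

Put $W=\lceil H\rceil$, so that $e^{-1.1}\le\delta^W\le e^{-1}$. Window $k$ consists of the rounds $kW\le t<(k+1)W$. Define
\[
X_k=\sum_{t\ge kW}\delta^{t-kW}\sum_i(1-\hat a_{it})\in[0,nH],\qquad \ell_k=\E_0X_k.
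\]
Thus $\ell_k$ measures how much the residents defect from window $k$ onward. Let $u^*=u(1|n-1)$. Player $i$'s nominal payoff relative to full cooperation,
\[
Y_i=\sum_{t\ge kW}\delta^{t-kW}\big(u_i(\hat a_t)-u^*\big),
\]
satisfies $|Y_i|\le CX_k$. The first lemma bounds the effect of rare replacements in proportion to $\ell_k$. This proportionality is what allows us to treat nearly efficient residents.

\begin{lemma}\label{cover}
Suppose that intentions are replaced only in window $k$. In each round, let the replacements be determined by fresh randomness, and let the probability of any replacement be at most $n\eta$. If $\alpha=n(\eps')^{-n}\eta\sqrt{W\log H}\le1$, then every function $Y$ of the record with $|Y|\le X_k$ satisfies
\[
|\E Y-\E_0Y|\le C(\alpha\ell_k+1).
\]
\end{lemma}

\begin{proof}
Given the past record and $\hat a_t$, each vector of contributions has probability at least $(\eps')^n$ without replacements. Replacements multiply this probability by $1+\zeta_t$, where $|\zeta_t|\le\bar\zeta=n(\eps')^{-n}\eta\le1/2$. All other conditional distributions in the record are unchanged. The likelihood ratio of the record is therefore $\Lambda=\prod_t(1+\zeta_t)$, where $t$ runs over the window, and the $\zeta_t$ are martingale differences under $\E_0$.

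By the Azuma--Hoeffding inequality, the event $S=\{|\sum_t\zeta_t|>2\alpha\}$ has probability at most $2\exp(-2\alpha^2/(W\bar\zeta^2))=2H^{-2}$ without replacements. Outside $S$ we have $|\log\Lambda|\le2\alpha+W\bar\zeta^2\le3\alpha$, and so $|\Lambda-1|\le C\alpha$. Moreover $\E_0\Lambda^2\le(1+\bar\zeta^2)^W\le e$. The Cauchy--Schwarz inequality on $S$ now gives
\[
|\E_0[(\Lambda-1)Y]|\le C\alpha\ell_k+nH\sqrt{2eH^{-2}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{shirk}
There is a constant $c_1>0$ such that, if $\ell_k\le c_1\sqrt{H/\log H}$, then some mutant has $A(p)\ge\delta^{kW}\sqrt{H/\log H}/C$ for all $p$.
\end{lemma}

\begin{proof}
Choose $\eta=\Theta((H\log H)^{-1/2})$ so that $\alpha=1$. In each round of window $k$, each mutant independently replaces its intention by defection with probability $\eta$. By Lemma \ref{cover}, $\E X_k$ and all $\E Y_i$ are $O(\ell_k+1)$ in every group.

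Let $g'=u(1|n-2)-u^*$, and consider a player with $j$ mutant co-players. In a round of the window in which all nominal intentions are cooperative, his expected actual payoff exceeds his nominal payoff by $j\eta g'+O(\eta^2)$ if he is a resident. If he is a mutant, the excess is $\eta g+j\eta g'+O(\eta^2)$. In the other rounds of the window, whose discounted number is at most $X_k$, these expressions are correct up to $O(\eta)$. Since $\eta^2W\le1$,
\[
\delta^{-kW}(M_{j+1}-R_j)=g\eta H(1-\delta^W)+O(\ell_k+1)
\]
for every $j$. By (T), the first term is positive and of order $\sqrt{H/\log H}$. A small $c_1$ gives the claim.
\end{proof}

Put $\rho=\log^{3/2}H/\sqrt H$.

\begin{lemma}\label{handshake}
Suppose that $k\ge1$, $\ell_k\ge c_1\sqrt{H/\log H}$ and $\ell_{k+1}\ge e^{-10}\ell_k$. Then some mutant has
\[
A(p)\ge\delta^{kW}\ell_k\big(p^{n-1}/C-C\rho\big)\qquad\text{for all }p.
\]
\end{lemma}

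\begin{proof}
We first let the mutants share a random key, and remove this assumption at the end. Payoffs are measured from round $kW$, that is, divided by $\delta^{kW}$. Note that $\rho\ell_k\ge c_1\log H$.

\emph{Recognition.} Let $\eta=C_0\log H/W$. The key marks each round of window $k$ independently with probability $\eta$, and attaches an independent fair bit to each marked round. In a marked round with bit $s$, all mutants intend $s$. The round is a \emph{hit} if $K=ns$.

Let $\pi_1=1-\eps$, $\pi_0=1-\eps'$ and $\bar\pi=(\pi_0^n+\pi_1^n)/2$. If all players are mutants, each round is a hit with conditional probability $\eta\bar\pi$. Suppose instead that the group contains a resident. His intention is independent of the current entry of the key. When the bit $s$ is opposite to his intention, his contribution equals $s$ with probability $\pi_s-\theta$. Any player's contribution equals $s$ with probability at most $\pi_s$, and $\pi_s>1/2$. The conditional probability of a hit is therefore at most $\eta(\bar\pi-\theta2^{-n})$.

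The mutants \emph{accept} if the window contains at least $\eta W(\bar\pi-\theta2^{-n-1})$ hits. If they accept, they cooperate forever after the window. Otherwise they follow their nominal intentions. Choose $C_0$ large. By comparison with binomial variables and the Chernoff bound, a group of mutants accepts with probability at least $1-1/H$, and any other group accepts with probability at most $1/H$.

\emph{Payoffs.} Consider first an auxiliary play in which mutants use the key but never act on acceptance. Lemma \ref{cover} applies with $\alpha=O(\rho)$, so nominal payoffs change by $O(\rho\ell_k)$. Actual and nominal payoffs differ only in marked rounds, whose expected number is $C_0\log H$. Hence every player's payoff in the auxiliary play is within $O(\rho\ell_k)$ of his payoff under $\sigma$.

In a group containing a resident, acting on acceptance changes each payoff by at most $CH\cdot H^{-1}$. In a group of mutants, condition (E) gives a constant $c_2>0$ such that it raises the average payoff by at least
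\[
c_2\delta^W\E[X_{k+1}1_{\rm accept}]\ge c_2\delta^W(\E X_{k+1}-n)\ge c_2\delta^W\ell_{k+1}-C\rho\ell_k.
\]
The expectations refer to the auxiliary play, and the last step applies Lemma \ref{cover} to $\delta^WX_{k+1}\le X_k$. On average over the key, we therefore have
\begin{equation}\label{effects}
M_n-R_0\ge\ell_k/C,\qquad |M_i-R_0|\le C\rho\ell_k,\quad |R_i-R_0|\le C\rho\ell_k\quad(1\le i<n).
\end{equation}

\emph{Removing the shared randomness.} Draw an independent key for each sequence $h$ of totals in the first $kW$ rounds. Once this table of keys is fixed, using the key that belongs to the observed $h$ is an ordinary strategy. Each of the $2n-1$ differences in (\ref{effects}) then has the form $\sum_h\Pr(h)F_h$. Here $F_h$ depends only on the key of $h$, and $|F_h|\le CH$. Its mean over tables is the average computed above.

Given the past, every total has probability at most $1-(\eps')^n$. Since $k\ge1$, the variance over tables is at most
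\[
CH^2\max_h\Pr(h)\le CH^2\big(1-(\eps')^n\big)^W\longrightarrow0.
\]
By Chebyshev's inequality, some table puts all the differences within one of their means. This table satisfies (\ref{effects}) with a larger $C$. Since $M_n$ has weight $p^{n-1}$ in $A(p)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{general}]
Let $k_0=\lceil\log(nH)/10\rceil+1$. If one of $\ell_1,\dots,\ell_{k_0+1}$ is at most $c_1\sqrt{H/\log H}$, apply Lemma \ref{shirk}. Otherwise all of them exceed one. Then $\ell_{k+1}\ge e^{-10}\ell_k$ for some $1\le k\le k_0$, since the contrary would give $\ell_{k_0+1}<e^{-10k_0}nH<1$. Apply Lemma \ref{handshake} to this $k$.

In both cases $k\le k_0+1$, so $\delta^{kW}\ge H^{-0.11}/C$. Whenever $p^{n-1}$ is at least a sufficiently large constant times $\rho$, we obtain
\[
A(p)\ge\frac{p^{n-1}H^{0.39}}{C\sqrt{\log H}}\ge p^{n-1}H^{1/3}.\qedhere
\]
\end{proof}

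\section{The Proof of Proposition \ref{sharp}}

The strategy keeps a vector of individual accounts $z\in\mathbb R^n$, initially zero. Let $|z|$ be the Euclidean norm, $\one$ the vector of ones, and $\mathbf e_k$ the unit vectors. If $y$ lists the players' expected discounted numbers of intended defections, player $k$ earns $(b-c)H+U_k(y)$, where
\[
U_k(y)=cy_k-\frac bn\sum_ly_l.
\]
Put $\gamma=(b-c)/(2b+2c)$, and for $z\ne0$ put $\mathbf q=\one-2\gamma z/|z|$. Since $U_k(\one)=-(b-c)$ and $|U_k(y)|\le(b+c)|y|$, we have $U_k(\mathbf q)\le0$ for every $k$.

If $z\cdot\one\ge\gamma|z|$, everyone is to defect. Otherwise player $k$ is to cooperate exactly when $z_k<0$. In the latter case $z\cdot\mathbf q<-\gamma|z|$, so each prescribed cooperator has
\[
\chi_k=\frac{2z_k}{z\cdot\mathbf q}\in(0,2/\gamma].
\]
For a prescribed defector, $\chi_k\mathbf q$ is understood to be zero. Let $\mathbf d\in\{0,1\}^n$ indicate the prescribed defectors. The accounts are updated by
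\begin{equation}\label{ledger}
\delta z'=z-\mathbf d+\frac YH\one+\xi,\qquad
\xi=\sum_{k:\,\mathbf d_k=0}\frac{1-\eps-x_k}{\theta}\,(\chi_k\mathbf q-2\mathbf e_k).
\end{equation}
There is a constant $B$ that bounds $|-\mathbf d+(Y/H)\one+\xi|$ for all $Y\in[0,H]$. We take $Y=(1+B^2)\sqrt H$. The rule commutes with permutations of the players, so it needs no agreed numbering of seats.

\begin{lemma}\label{ball}
For large $H$, we have $|z|\le\sqrt H$ after every history.
\end{lemma}

\begin{proof}
The definition of $\chi_k$ gives $z\cdot\xi=0$. We also have
\[
z\cdot\Big(-\mathbf d+\frac YH\one\Big)\le-\frac YH|z|.
\]
Indeed, if $z\cdot\one\ge\gamma|z|$, the left side is at most $-(1-Y/H)\gamma|z|$. Otherwise it equals $-(1-Y/H)\sum_{z_k\ge0}|z_k|-(Y/H)\sum_{z_k<0}|z_k|$. Both suffice because $Y/H\to0$. Hence
\[
\delta^2|z'|^2\le|z|^2-2(Y/H)|z|+B^2.
\]
The right side is convex in $|z|$. It equals $B^2$ at zero and $H-2-B^2$ at $\sqrt H$. Both values are at most $\delta^2H$ for large $H$, so the claim follows by induction.
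\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Summing (\ref{ledger}) gives $\sum_t\delta^t\mathbf d_t=Y\one+z+\sum_t\delta^t\xi_t$. The factor $(1-\eps-x_k)/\theta$ has mean zero if player $k$ intends to cooperate, and mean one otherwise. A departure by a prescribed cooperator thus adds $\mathbf e_k$ to the current defections and $\chi_k\mathbf q-2\mathbf e_k$ to the mean of $\xi$. A departure by a prescribed defector subtracts $\mathbf e_k$ from the current defections and leaves $\xi$ unchanged. Under any play starting from $z$, the vector of expected discounted defections is therefore
\[
y=Y\one+z+\E\sum_t\delta^t\sum_{k\text{ departs in round }t}(\chi_{kt}\mathbf q_t-\mathbf e_k).
\]

Without departures, Lemma \ref{ball} shows that every continuation payoff is $(b-c)H-O(\sqrt H)$. A group cannot earn more than $b-c$ per member and round, so $M_n-R_0\le C\sqrt H\mu_n$.

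Now let the mutants occupy a set $J$ of $i<n$ seats. A departure by $k\in J$ changes the sum of their payoffs by
\[
\sum_{l\in J}U_l(\chi_k\mathbf q-\mathbf e_k)\le\frac{ib}{n}-c\le w_{n-1}<0.
\]
Hence $M_i-R_0\le(w_{n-1}/n)N_i$. Each departure changes a resident's payoff by a bounded amount, so $|R_i-R_0|\le CN_i$. Lemma \ref{criterion}, with $j=n$ and $G=\sqrt H$, completes the proof.
\end{proof}

\end{document}
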